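# A Square-Root-of-$N$ Communication Barrier for Multi-Block Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer versions of the alternating direction method of multipliers (ADMM) solve linearly constrained stochastic convex programs with $S$ local computation steps and about $\sqrt S$ communication rounds. The constant in this square-root law depends on the units in which each node writes its private variables. We ask what remains of the law when the constraint violation is measured against its own range, the diameter $D$ of the set of possible residuals.

For $N$ blocks and sufficiently many constraints, we show that the best violation that can be guaranteed in $T$ rounds is $\Theta(D\min\{\sqrt N/T,\,1/\sqrt T\})$. The lower bound covers all randomized protocols, with unlimited local computation and messages of superpolynomial length. The law therefore becomes $\Theta(\min\{\sqrt{NS},S\})$, and with many blocks no method improves on the dual subgradient rate.

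The barrier depends on the shape of the blocks. We give a self-tuning ADMM with violation $O(D/T)$ for every $N$ on boxes and products of ellipsoids. On products of simplices with $d$ vertices, $\sqrt{\log d}$ takes the place of $\sqrt N$, up to factors logarithmic in $T$ and the message length.

## 1 Introduction

Let $N\ge2$ nodes share the convex program

$$\min_{x_i\in\mathcal X_i,\ \forall i}\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^N A_ix_i=b,\tag{1}$$

where $b\in\mathbb R^m$. Node $i$ alone knows the matrix $A_i$ and the compact convex set $\mathcal X_i$, and it can sample subgradients of $f_i$. Write $\mathcal X=\prod_i\mathcal X_i$. Resource allocation, consensus training and column-partitioned linear programs all have this form.

Yu [21] proposed a two-layer ADMM for (1), built on the proximal Jacobi ADMM [5]. It reaches accuracy $\epsilon$ with $O(1/\epsilon^2)$ stochastic gradient steps and $O(1/\epsilon)$ communication rounds, for any number of blocks. Related guarantees appear in [10] and, for networks with coupled constraints, in [20].

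The number of rounds in [21] scales with $\|A\|R$, where $R$ bounds the distance to a solution. The bounds in [20] involve condition numbers of the constraint matrices. These constants can be made arbitrarily large by changing the units of one node's variables, although the other nodes cannot observe such a change. The quantity

$$\operatorname{diam}(A\mathcal X)=\max_{x,y\in\mathcal X}\|A(x-y)\|$$

does not have this defect. It is the diameter of the Minkowski sum $\sum_iA_i\mathcal X_i$, and it is within a factor of two of the largest possible constraint violation. This suggests the following question.

*How many rounds are needed to reduce the violation to an $\epsilon$ fraction of its range? Is it $O(1/\epsilon)$ regardless of the number of blocks?*

The lower bounds we know do not answer this question. The $\Omega(1/\epsilon)$ bounds of [2, 18] restrict the operations of the nodes and use only two distinct local functions. The bounds of [16] count matrix-vector products and are stated in terms of $\|A\|$. The parallel lower bounds of [11, 3] assume a local oracle, whereas an ADMM node may solve an entire subproblem.

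**Our Contributions:** We show that the answer is $\Theta(\min\{\sqrt N/\epsilon,\,1/\epsilon^2\})$, and we identify block shapes for which $N$ disappears. For $\operatorname{diam}(A\mathcal X)\le D$, the violation after $T$ rounds, apart from the statistical error, is as follows.

| Sets $\mathcal X_i$ | Upper bound | Lower bound with $B$-bit messages |
|---|---|---|
| arbitrary convex | $D\sqrt{\min\{N,T\}}/T$ | the same |
| products of ellipsoids | $D/T$ | not addressed |
| products of $d$-vertex simplices | $D\sqrt{\log d\,\log (2T)}/T$ | $D\sqrt{\log d/\log(TB)}/T$, in the range of Theorem 3 |

The main result is the lower bound. Its instances are linear feasibility problems, and it places no restriction on what the nodes compute. The upper bounds all come from one algorithm, which keeps the two-layer design of [21] and lets every block learn its proximal weight without extra communication.

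**Notations:** Norms are Euclidean for vectors and spectral for matrices. We write $[M]=\{1,\dots,M\}$ and $[a]_+=\max\{a,0\}$. KL denotes relative entropy in nats, and TV denotes total variation distance.

## 2 Formulation and New Algorithm

**Assumption 1.** *Program (1) has an optimal solution $x^*$. At any $x\in\mathcal X$, the nodes can sample the blocks of a vector $g$ whose conditional moments given the past satisfy $\mathbb E g\in\partial f(x)$ and $\mathbb E\|g\|^2\le G^2$. Moreover, $\operatorname{diam}(\mathcal X)\le R$ and $\operatorname{diam}(A\mathcal X)\le D$. The positive constants $G,R,D$ are known.*

For a given $\Lambda>0$, we measure accuracy by

$$\operatorname{Err}(x)=f(x)-f(x^*)+\Lambda\|Ax-b\|.$$

If (1) has a Lagrange multiplier $\lambda^*$ with $2\|\lambda^*\|\le\Lambda$, then $f(x)-f(x^*)\ge-\frac\Lambda2\|Ax-b\|$. In that case $\operatorname{Err}(x)$ bounds both $|f(x)-f(x^*)|$ and $\frac\Lambda2\|Ax-b\|$.

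A **$(T,B)$-protocol** has $T$ rounds. In each round, all nodes simultaneously broadcast $B$ bits each. A message may be any function of the sender's data and samples, the messages of earlier rounds, and public or private coins. At the end, node $i$ outputs $\hat x_i\in\mathcal X_i$. This model includes parameter servers, since every node can reproduce the server's computation.

Each $\mathcal X_i$ may be a product of one or more convex *factors*. For example, a box is a product of intervals. We index the factors of all nodes by $j$, and write $x_{[j]}$ and $A_{[j]}$ for the corresponding variables and columns. The function $f_i$ need not separate over the factors of node $i$.

For each factor, choose a function $\omega_j$ of $x_{[j]}$ that is convex and differentiable near the factor. Its Bregman divergence is $V_j(x,y)=\omega_j(x)-\omega_j(y)-\langle\nabla\omega_j(y),x-y\rangle$.

**Assumption 2.** *On $\mathcal X\times\mathcal X$, each $V_j$ is at most $1$ and is convex in its second argument. There are functions $w_j\ge0$ and a constant $\Gamma$ such that, for all $x,y\in\mathcal X$ and $u,u_1,\dots,u_T\in\mathbb R^m$,*

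$$\langle u,A_{[j]}(x_{[j]}-y_{[j]})\rangle\le w_j(u)\sqrt{V_j(x,y)},\tag{2}$$

$$\sum_j\Big(\sum_{t=1}^Tw_j(u_t)^2\Big)^{1/2}\le\Gamma\Big(\sum_{t=1}^T\|u_t\|^2\Big)^{1/2}.\tag{3}$$

Theorem 2 below gives choices of $V_j$ that each node can make from its own data.

---

**Algorithm 1** Self-Tuning Two-Layer ADMM

1. **Input:** $T$, $K$, $\rho>0$, $\gamma>0$.
2. Choose $x^{(0)}=y^{(0)}\in\mathcal X$. Set $\lambda^{(0)}=0$ and $\nu_j^{(1)}=0$ for all $j$. Communicate to obtain $r^{(0)}=Ax^{(0)}-b$.
3. **For** $t=1,\dots,T$, do steps 4–6.
4. Define
$$\psi^{(t)}(x)=\langle\lambda^{(t-1)}+\rho r^{(t-1)},Ax-b\rangle+\sum_j\nu_j^{(t)}V_j(x,x^{(t-1)}),$$
and compute $(x^{(t)},y^{(t)})=\text{LOCAL}(\psi^{(t)},y^{(t-1)})$ **in parallel**.
5. Communicate to obtain $r^{(t)}=Ax^{(t)}-b$. Set $\lambda^{(t)}=\lambda^{(t-1)}+\rho r^{(t)}$ and $u^{(t)}=r^{(t)}-r^{(t-1)}$.
6. Update each weight locally:
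$$\nu_j^{(t+1)}=\nu_j^{(t)}+\Big[\rho\big\langle u^{(t)},A_{[j]}(x^{(t)}_{[j]}-x^{(t-1)}_{[j]})\big\rangle-\nu_j^{(t)}V_j(x^{(t)},x^{(t-1)})\Big]_+.\tag{4}$$
7. **Output:** $\bar x=\frac1T\sum_{t=1}^Tx^{(t)}$.

---

**Algorithm 2** LOCAL$(\psi,z_0)$

1. **For** $k=1,\dots,K$, sample a subgradient $g_k$ of $f$ at $z_{k-1}$ and set
$$z_k=\operatorname*{argmin}_{z\in\mathcal X}\Big\{\langle g_k,z\rangle+\psi(z)+\frac1{2\gamma}\|z-z_{k-1}\|^2\Big\}.$$
2. **Output:** $\big(\frac1K\sum_{k=1}^Kz_k,\ z_K\big)$.

---

Algorithm 2 separates over the nodes. The output $\bar x$ does not use $r^{(T)}$, so $T$ communication rounds suffice. Unlike in [21], the last iterate $y^{(t)}$ is never transmitted.

Algorithm 2 is a composite stochastic gradient method [7]. Rule (4) adapts the idea of AdaHedge [4, 15], which increases the regularization by the error it has just failed to absorb. Per-coordinate adaptive steps go back to AdaGrad [6], and [8] analyzes them for variational inequalities in terms of a diagonal smoothness matrix. Our analysis bounds the learned weights in terms of $D$.

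### 2.1 Basic Facts of the Local Updates

The first lemma supplies a push-back term of the kind used in [21].

**Lemma 1.** *Under Assumptions 1 and 2, for every $t$,*

$$\begin{aligned}&\mathbb E\Big[f(x^{(t)})-f(x^*)+\psi^{(t)}(x^{(t)})-\psi^{(t)}(x^*)+\sum_j\nu_j^{(t)}V_j(x^*,x^{(t)})\Big]\\&\qquad\le\frac{\mathbb E\|x^*-y^{(t-1)}\|^2-\mathbb E\|x^*-y^{(t)}\|^2}{2\gamma K}+2\gamma G^2.\end{aligned}$$

**Lemma 2.** *Under Assumption 2, rule (4) ensures $\nu_j^{(T+1)}\le\rho\big(\sum_{t=1}^Tw_j(u^{(t)})^2\big)^{1/2}$.*

*Proofs.* See Supplement 6.1. □

## 3 Performance Analysis of Algorithm 1

### 3.1 General divergences

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $\gamma=R/(2G\sqrt{KT})$ satisfies*

$$\mathbb E\operatorname{Err}(\bar x)\le\frac{2\rho\Gamma^2}T+\frac{\Lambda^2}{2\rho T}+\frac{2GR}{\sqrt{KT}}.\tag{5}$$

*If all weights are instead kept at zero, (5) holds with $\rho D^2/2$ as its first term. Both versions can be run with messages of*

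$$B_0=m\lceil\log_2(6NT^2\sqrt m)\rceil$$

*bits, at the cost of adding $3\rho D^2/T$ to the bound.*

*Proof.* See Supplement 6.2. □

With $\rho=\Lambda/(2\Gamma)$, the first two terms of (5) sum to $2\Lambda\Gamma/T$. With zero weights and $\rho=\Lambda/(D\sqrt T)$, they sum to $\Lambda D/\sqrt T$, the usual rate of dual subgradient methods.

### 3.2 Three block geometries

**Theorem 2.** *Suppose $\operatorname{diam}(A\mathcal X)\le D$. Assumption 2 holds in each of the following cases.*

- **Arbitrary convex sets.** *Use one factor per node. Let $D_i=\operatorname{diam}(A_i\mathcal X_i)$ and $V_i(x,y)=\|A_i(x_i-y_i)\|^2/D_i^2$, with $V_i=0$ if $D_i=0$. Then one can take*
$$\Gamma=\sqrt N\,D.$$

- **Products of ellipsoids.** *Let factor $j$ be $\{c_j+E_jz:\|z\|\le1\}$ with $E_j$ invertible, and let $V_j(x,y)=\frac14\|E_j^{-1}(x_{[j]}-y_{[j]})\|^2$. Then one can take*
$$\Gamma=\sqrt{\pi/2}\,D.$$

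- **Products of simplices.** *Let factor $j$ be the probability simplex in $\mathbb R^{d_j}$, where $d_j\le d$. Put $\tilde x_{[j]}=\frac12(x_{[j]}+\mathbf 1/d_j)$ and $V_j(x,y)=\mathrm{KL}(\tilde x_{[j]}\|\tilde y_{[j]})/\ln(d_j+1)$. Then one can take*
$$\Gamma=4D\sqrt{\ln(d+1)\ln(2eT)}.$$

*Proof.* See Supplement 6.3. □

**Remark 1.** On boxes and products of Euclidean balls, each local step is a projected stochastic gradient step. Taking $K=T$ gives

$$\mathbb E\operatorname{Err}(\bar x)\le\frac{\sqrt{2\pi}\,\Lambda D+2GR}{T}.$$

Thus the square-root law holds for every $N$, with $D$ in place of $\|A\|R$.

**Remark 2.** For arbitrary factors of diameters $R_j>0$, one may also use $V_j=\|x_{[j]}-y_{[j]}\|^2/R_j^2$ and $w_j(u)=R_j\|A_{[j]}^{\mathsf T}u\|$. Cauchy–Schwarz then gives $\Gamma=\|A\|R$, which recovers the scaling of [21].

## 4 Performance Limits of Arbitrary Protocols

### 4.1 The optimal rate

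**Theorem 3.** *Let $T\ge1$, $B\ge4$ and $1\le\ell\le\min\{N/2,T\}$ be integers. Put $M=2^{14}T^5B$, and let $m\ge2^{15}T^4\ln M$. For every $(T,B)$-protocol there is a feasible instance of (1) with $f=0$, $b=0$ and $\operatorname{diam}(A\mathcal X)\le1$ on which*

$$\mathbb E\|A\hat x-b\|\ge\frac{\sqrt\ell}{32\,T}.$$

*In this instance, every $\mathcal X_i$ is a publicly known product of simplices with $M^\ell$ vertices each.*

*Proof.* See Section 4.2 and Supplements 6.4–6.6. □

**Corollary 1.** *Suppose $B\ge B_0$ and $m\ge2^{15}T^4\ln(2^{14}T^5B)$. Consider the instances that satisfy Assumption 1 and have a multiplier with $2\|\lambda^*\|\le\Lambda$. Among $(T,B)$-protocols that access each $f_i$ through $KT$ stochastic subgradients, the optimal worst-case value of $\mathbb E\operatorname{Err}(\hat x)$ is*

$$\Theta\Big(\Lambda D\min\Big\{\frac{\sqrt N}T,\frac1{\sqrt T}\Big\}+\frac{GR}{\sqrt{KT}}\Big),$$

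*with absolute constants.*

*Proof.* See Supplement 6.6. □

For given $N$ and $T$, both conditions hold for all large $m$ and all $B$ between $B_0$ and $e^{\sqrt m}$.

**Remark 3.** Normalize $\Lambda D=GR=1$. Accuracy $\epsilon$ then takes $S=\Theta(1/\epsilon^2)$ computation steps and $\Theta(\min\{\sqrt{NS},S\})$ communication rounds. Once $N\ge1/\epsilon^2$, local work saves at most a constant factor of communication in the worst case. This is consistent with [21], where the dependence on $N$ is contained in $\|A\|R$.

**Remark 4.** With $d=M^\ell$, the lower bound equals $\frac1{32T}\sqrt{\ln d/\ln M}$. It is within a factor $O(\log(TB))$ of the upper bound for simplices. That upper bound also shows that a barrier of size $\sqrt\ell$ on simplices requires $\exp(\Omega(\ell/\log(2T)))$ vertices.

### 4.2 The hard instance

Each node must find a hidden path in a sequence of randomly labeled trees. In any one node's data, the hidden path looks like every other path. Hiding a correlated structure among decoys with the same marginal law is an idea from [1], and the need for many rounds has the same origin as in pointer chasing [14].

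The additional ingredient here is a coupling of the labels. It makes the errors of different nodes point in a common direction, while the rest of their contributions add like independent random vectors.

Only nodes $1,\dots,2\ell$ are active, and the others have $A_i=0$. Put

$$n=\ell\lceil(T+1)/\ell\rceil,\qquad\kappa=\lceil1024\,n^3\ln M\rceil.$$

Then $T<n\le2T$ and $n\kappa\le m$. We use $n$ *slots* of $\kappa$ rows each and set the remaining rows to zero.

**Routes.** A *route* is a word $a\in[M]^n$. Cut the positions $1,\dots,n$ into $n/\ell$ consecutive segments of length $\ell$. The *level-$s$ edge* $e_s(a)$ consists of the index $s$ and the letters of $a$ from the start of the segment containing $s$ through position $s$.

Each segment is thus a complete $M$-ary tree of depth $\ell$, and a route selects one root-to-leaf path in each tree. All routes share one extra edge $e_0$, of level $0$.

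Let $\mathcal X_i$ be the product of $n/\ell$ simplices, whose coordinates are indexed by the leaves of the respective trees. We identify the vertices of $\mathcal X_i$ with routes.

**Matrices.** Node $i$ holds a table $L_i$ that gives every edge $e$ a label $(\alpha_i(e),\beta_i(e))\in\{\pm1\}^\kappa\times\{\pm1\}^\kappa$. A level-$s$ edge contributes $\alpha_i(e)$ to slot $s$ and $\beta_i(e)$ to slot $s+1$. Contributions to slots $0$ and $n+1$ are discarded.

The column of $A_i$ for a leaf is the sum of the contributions along its path. In the first tree, the contribution of $e_0$ is added to every column. Hence, for a route $a$,

$$\text{slot }s\text{ of }A_ia\ =\ \beta_i(e_{s-1}(a))+\alpha_i(e_s(a)).\tag{6}$$

**Labels.** Draw independent uniform *hidden routes* $J_1,\dots,J_{2\ell}$ and an independent uniform vector $v\in\{\pm1\}^{n\kappa}$. Group the active nodes into $\ell$ pairs.

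For each pair, slot $s$ and coordinate $c\in[\kappa]$, independently draw $\xi\in\{0,1,-1\}$ with probabilities $\frac12,\frac14,\frac14$. Coordinate $c$ of $\big(\beta_i(e_{s-1}(J_i)),\ \alpha_i(e_s(J_i))\big)$ is then set as follows.

| | first node of the pair | second node of the pair |
|---|---|---|
| $\xi=0$ | $(v_{s,c},-v_{s,c})$ | $(v_{s,c},-v_{s,c})$ |
| $\xi=\pm1$ | $(\xi,\xi)$ | $(-\xi,-\xi)$ |

All remaining signs in the tables are independent and uniform. By (6), the contributions of the two hidden routes of each pair cancel. So $\sum_iA_iJ_i=0$, and the instance is always feasible.

For $x_i\in\mathcal X_i$, let $p_i(x_i)$ be the mass that its last simplex puts on the leaf used by $J_i$. The next two lemmas show that a small residual requires large $p_i$ on average, and that no protocol can achieve this.

**Lemma 3.** *With probability at least $7/8$, both of the following hold for all $x\in\mathcal X$ and all active $i$:*

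$$\|Ax\|\le4\sqrt{\ell n\kappa},\qquad\langle v,A_ix_i\rangle\ge\kappa\Big(\frac38-\frac{p_i(x_i)}2\Big).\tag{7}$$

*Proof.* See Supplement 6.4. □

**Lemma 4.** *Every $(T,B)$-protocol satisfies $\mathbb E\,p_i(\hat x_i)\le1/8$ for every active $i$, even if each node is given its whole table.*

*Proof.* See Supplement 6.5. □

## 5 Conclusions

When violations are measured against their range, the worst-case number of rounds for an $N$-block program is $\Theta(\min\{\sqrt N/\epsilon,1/\epsilon^2\})$. The square-root law for communication is therefore not uniform in the number of blocks. It is uniform on boxes and products of ellipsoids, where the proximal weights can be learned locally.

Our hard instances use order $T^4\log(TB)$ constraints, and we have not determined the least number for which the barrier appears. The logarithmic gap for simplices also remains open.

## 6 Supplement

### 6.1 Proofs of Lemmas 1 and 2

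**Proof of Lemma 1.** Drop the superscript $t$ from $\psi$ and $\nu_j$. The Bregman divergence of $\psi$ is $\sum_j\nu_jV_j$. The optimality condition for $z_k$, tested at $x^*$, therefore gives

$$\begin{aligned}&\langle g_k,z_k-x^*\rangle+\psi(z_k)-\psi(x^*)+\sum_j\nu_jV_j(x^*,z_k)\\&\qquad\le\frac{\|x^*-z_{k-1}\|^2-\|x^*-z_k\|^2-\|z_k-z_{k-1}\|^2}{2\gamma}.\end{aligned}$$

Let $\bar g_k$ be the conditional mean of $g_k$. The function $f$ has a subgradient of norm at most $G$ at every point of $\mathcal X$, so it is $G$-Lipschitz there. Thus

$$f(z_k)-f(x^*)\le\langle g_k,z_k-x^*\rangle+(G+\|g_k\|)\|z_k-z_{k-1}\|+\langle\bar g_k-g_k,z_{k-1}-x^*\rangle.$$

Add the two inequalities. The last inner product has mean zero. The terms in $\|z_k-z_{k-1}\|$ total at most $\frac\gamma2(G+\|g_k\|)^2$, whose mean is at most $2\gamma G^2$. Average over $k$ and apply Jensen's inequality to $f$, $\psi$ and $V_j(x^*,\cdot)$. □

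**Proof of Lemma 2.** Write $\nu=\nu_j^{(t)}$, $V=V_j(x^{(t)},x^{(t-1)})\in[0,1]$ and $w=w_j(u^{(t)})$. If the bracket in (4) is positive, then (2) and Cauchy–Schwarz give

$$\nu_j^{(t+1)}\le\nu(1-V)+\rho w\sqrt V\le\sqrt{\nu^2+\rho^2w^2}\,\sqrt{(1-V)^2+V}\le\sqrt{\nu^2+\rho^2w^2}.$$

Otherwise $\nu_j^{(t+1)}=\nu$, and the same bound holds. Square and sum over $t$. □

### 6.2 Proof of Theorem 1

We treat exact and rounded messages together. Let $s_t=Ax^{(t)}-b$, and suppose the algorithm uses vectors $r^{(t)}$ with $\|r^{(t)}-s_t\|\le\eta$. Put $\sigma_t=\sum_{\tau=1}^ts_\tau$ and $\Delta_t=s_t-s_{t-1}$. Since $b=Ax^*$, both $\|s_t\|$ and $\|\Delta_t\|$ are at most $D$.

The vector $\lambda^{(t-1)}+\rho r^{(t-1)}$ is within $\rho t\eta$ of $\rho(\sigma_{t-1}+s_{t-1})$. Also,

$$2\langle\sigma_{t-1}+s_{t-1},s_t\rangle=\|\sigma_t\|^2-\|\sigma_{t-1}\|^2+\|s_{t-1}\|^2-\|\Delta_t\|^2.$$

Substitute these facts into Lemma 1, discard $\|s_{t-1}\|^2$, and sum over $t$:

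$$\mathbb E\Big[\sum_{t=1}^T\big(f(x^{(t)})-f(x^*)\big)+\frac\rho2\|\sigma_T\|^2\Big]\le\mathbb E[W_1+W_2]+\frac{R^2}{2\gamma K}+2\gamma G^2T+\rho\eta DT^2,\tag{8}$$

where

$$W_1=\sum_{t,j}\nu_j^{(t)}\big(V_j(x^*,x^{(t-1)})-V_j(x^*,x^{(t)})\big),$$

$$W_2=\sum_t\Big(\frac\rho2\|\Delta_t\|^2-\sum_j\nu_j^{(t)}V_j(x^{(t)},x^{(t-1)})\Big).$$

The weights are nondecreasing and $0\le V_j\le1$. Summation by parts gives $W_1\le\sum_j\nu_j^{(T+1)}$.

Since $\|u^{(t)}-\Delta_t\|\le2\eta$, we have

$$\tfrac12\|\Delta_t\|^2\le\langle u^{(t)},\Delta_t\rangle-\tfrac12\|u^{(t)}\|^2+2\eta^2.$$

Expand $\Delta_t=\sum_jA_{[j]}(x^{(t)}_{[j]}-x^{(t-1)}_{[j]})$ and apply (4). With $U=(\sum_t\|u^{(t)}\|^2)^{1/2}$, this gives

$$W_2\le\sum_j\nu_j^{(T+1)}-\frac\rho2U^2+2\rho\eta^2T.$$

By Lemma 2 and (3),

$$W_1+W_2\le2\rho\Gamma U-\frac\rho2U^2+2\rho\eta^2T\le2\rho\Gamma^2+2\rho\eta^2T.$$

If the weights are kept at zero, we have instead $W_1+W_2\le\rho D^2T/2$.

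Finally, $\frac\rho2\|\sigma_T\|^2\ge\Lambda\|\sigma_T\|-\Lambda^2/(2\rho)$ and $\sigma_T=T(A\bar x-b)$. Divide (8) by $T$ and use convexity of $f$. For $\eta=0$, this proves both bounds. For $\eta=D/T^2$, the additional terms total at most $3\rho D^2/T$.

It remains to achieve $\eta=D/T^2$ with $B_0$ bits. Let $\delta=D/(NT^2\sqrt m)$. Node $i$ rounds $(A_ix_i^{(t)}-b/N)/\delta$ to the nearest integer vector. The sum of these vectors, multiplied by $\delta$, is within $\eta$ of $s_t$. Its integer coordinates therefore have magnitude at most $2NT^2\sqrt m$. So it suffices to send each coordinate modulo $\lceil4NT^2\sqrt m\rceil+1$, which takes at most $B_0$ bits in total. □

### 6.3 Proof of Theorem 2

Fix $u_1,\dots,u_T$, and let $U=(\sum_t\|u_t\|^2)^{1/2}$. In the first two cases, $V_j$ is a convex quadratic bounded by $1$ by construction.

**Arbitrary convex sets.** Inequality (2) holds with $w_i(u)=D_i\|u\|$, so the left side of (3) equals $U\sum_iD_i$. Choose $z_i\in A_i(\mathcal X_i-\mathcal X_i)$ with $\|z_i\|=D_i$. Every signed sum $\sum_i\varepsilon_iz_i$ belongs to $A(\mathcal X-\mathcal X)$. Averaging its squared norm over the signs gives $\sum_iD_i^2\le D^2$. Hence $\sum_iD_i\le\sqrt ND$.

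For the other two cases, define the seminorms

$$h_j(u)=\max_{x,y\in\mathcal X}\langle u,A_{[j]}(x_{[j]}-y_{[j]})\rangle,$$

and put $S_j=(\sum_th_j(u_t)^2)^{1/2}$. Since $\mathcal X$ is a product, $\sum_jh_j(u)\le D\|u\|$. Every random vector $\zeta$ therefore satisfies

$$\sum_j\mathbb Eh_j(\zeta)\le D\,\mathbb E\|\zeta\|.\tag{9}$$

We will choose $\zeta$ so that $\mathbb Eh_j(\zeta)$ is at least a constant times $S_j$ for every $j$. Comparisons of adaptive regret with such random averages are studied in [9]. The first choice below is the Gaussian proof of the little Grothendieck inequality [17]; see [19] for a centralized computation of the associated diagonal weights. The second uses the randomization behind Nikishin's theorem [13].

**Ellipsoids.** Here $h_j(u)=2\|E_j^{\mathsf T}A_{[j]}^{\mathsf T}u\|$, and (2) holds with $w_j=h_j$. Let $\zeta=\sum_t\chi_tu_t$, where the $\chi_t$ are independent standard Gaussians. Then $\mathbb E\|\zeta\|\le U$.

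By diagonalization, $h_j(\zeta)$ has the law of $S_j(\sum_l\theta_l\chi_l^2)^{1/2}$ for some probability vector $\theta$. Concavity of the square root gives

$$\mathbb Eh_j(\zeta)\ge S_j\sum_l\theta_l\,\mathbb E|\chi_l|=\sqrt{2/\pi}\,S_j.$$

Now (9) yields $\sum_jS_j\le\sqrt{\pi/2}\,DU$.

**Simplices.** The function $V_j$ is the Bregman divergence of a shifted and scaled negative entropy, and it is jointly convex. It is at most $1$ because each coordinate of $\tilde x_{[j]}$ is at most $d_j+1$ times the same coordinate of $\tilde y_{[j]}$. Pinsker's inequality gives

$$\langle u,A_{[j]}(x_{[j]}-y_{[j]})\rangle\le\tfrac12h_j(u)\|x_{[j]}-y_{[j]}\|_1\le h_j(u)\sqrt{2\ln(d+1)V_j(x,y)}.$$

So we take $w_j=\sqrt{2\ln(d+1)}\,h_j$.

Draw independent uniform signs $\varepsilon_t$ and independent uniform variables $\tau_t\in(0,1)$. Put $c_t=\min\{1/\tau_t,2T\}^{1/2}$ and $\zeta=\sum_t\varepsilon_tc_tu_t$. Since $\mathbb Ec_t^2=\ln(2eT)$, we have $\mathbb E\|\zeta\|\le U\sqrt{\ln(2eT)}$. Conditioning on the $c_t$ and applying Jensen's inequality to all signs but one gives

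$$\mathbb Eh_j(\zeta)\ge\mathbb E\max_tc_th_j(u_t).$$

Suppose $S_j>0$, and set $\theta_t=h_j(u_t)^2/S_j^2$. The indices with $\theta_t\ge1/(2T)$ have total weight at least $1/2$. For each such index, $c_th_j(u_t)\ge S_j$ whenever $\tau_t\le\theta_t$. By independence, at least one of these events occurs with probability at least $1-e^{-1/2}$.

Thus $\mathbb Eh_j(\zeta)\ge(1-e^{-1/2})S_j$. Apply (9) and note that $\sqrt2/(1-e^{-1/2})<4$. □

### 6.4 Proof of Lemma 3

Condition on the hidden routes throughout. We use two consequences of the construction.

- The random signs that enter different rows $(s,c)$, including the $v_{s,c}$, are independent across rows.
- For a single node, the planted pair of signs in any row is uniform on $\{\pm1\}^2$. Hence that node's table is uniform.

Fix routes $a_1,\dots,a_{2\ell}$. Let $o_{i,s}$ be the indicator of $e_s(a_i)=e_s(J_i)$, and put $\delta_{i,s}=o_{i,s-1}-o_{i,s}$. Then $o_{i,0}=1$ and $o_{i,n}=p_i(a_i)$.

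Within one tree, a route that has left the hidden path cannot rejoin it. So $o_{i,s}$ changes at most once on entering a segment and at most once inside it. It follows that

$$\sum_{s=1}^n\delta_{i,s}=1-p_i(a_i),\qquad\sum_{s=1}^n\delta_{i,s}^2\le\frac{2n}\ell.\tag{10}$$

Let $Y_{i,s,c}$ be entry $(s,c)$ of $A_ia_i$. By (6) and the definition of the labels,

$$|Y_{i,s,c}|\le2,\qquad\mathbb EY_{i,s,c}^2=2,\qquad\mathbb E[Y_{i,s,c}\mid v]=\tfrac12v_{s,c}\,\delta_{i,s}.\tag{11}$$

**The norm bound.** Put $Y_{s,c}=\sum_iY_{i,s,c}$. Given $v$, different pairs of nodes are independent. The contribution of one pair has second moment at most $8$. Splitting into conditional variance and squared conditional mean gives

$$\mathbb EY_{s,c}^2\le8\ell+\frac14\Big(\sum_i\delta_{i,s}\Big)^2\le8\ell+\frac\ell2\sum_i\delta_{i,s}^2.$$

By (10), $\mathbb E\|\sum_iA_ia_i\|^2\le10\ell n\kappa$. The $n\kappa$ variables $Y_{s,c}^2$ are independent and lie in $[0,16\ell^2]$. Hoeffding's inequality yields

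$$\Pr\Big(\Big\|\sum_iA_ia_i\Big\|^2>16\ell n\kappa\Big)\le\exp\Big(-\frac{n\kappa}{4\ell^2}\Big)\le M^{-256n^2}.$$

There are $M^{2\ell n}\le M^{2n^2}$ tuples of routes.

**The inner product bound.** The quantity $\langle v,A_ia_i\rangle$ is a sum of $n\kappa$ independent terms in $[-2,2]$. By (10) and (11), its mean is $\frac\kappa2(1-p_i(a_i))$. By Hoeffding's inequality, it falls more than $\kappa/8$ below its mean with probability at most

$$\exp\big(-\kappa/(512n)\big)\le M^{-2n^2}.$$

There are $2\ell M^n$ choices of $(i,a_i)$.

A union bound shows that (7) holds at all vertices, except with probability at most $3\ell/M\le1/8$. The first inequality extends to $\mathcal X$ by convexity, and the second extends because both sides are affine. □

### 6.5 Proof of Lemma 4

We compare the protocol with an ideal process in which messages of round $t$ depend on the hidden routes only below level $t$.

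**Step 1: Reduction to guessing a letter.** Extend the protocol to $n>T$ rounds, using constant messages in rounds $T+1,\dots,n-1$. In round $n$, each active node samples a leaf from the last simplex of its output. It announces the last letter of that leaf modulo $16$, which fits in $B\ge4$ bits.

The announcement of node $i$ equals $J_{i,n}\bmod16$ with probability at least $\mathbb Ep_i(\hat x_i)$. It suffices to bound this probability by $1/8$ for every fixed value of the coins. We may therefore assume that the extended protocol is deterministic. Messages of inactive nodes are then functions of earlier messages and can be omitted.

**Step 2: Independence properties.** Let $Z_{i,0}$ be the label of $e_0$ at node $i$. For $1\le s\le n$, let $Z_{i,s}$ consist of the letter $J_{i,s}$ and the label of $e_s(J_i)$. Let $Z$ collect all these variables. The construction has three properties.

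- **(P1)** Given $Z$, the tables are independent, and the law of $L_i$ depends only on $Z_{i,\le n}$.
- **(P2)** Each $L_i$ is uniform and independent of $J_i$.
- **(P3)** For $t\ge1$, the variable $Z_{i,t}$ is uniform and independent of the collection consisting of $Z_{i,t-1}$ and all $Z_{i',s}$ with $s\le t-2$.

Property (P1) holds because labels off the hidden routes are independent. Property (P2) was noted in Section 6.4.

For (P3), the letter $J_{i,t}$ is fresh, and the label in $Z_{i,t}$ involves only slots $t$ and $t+1$. The only part of the stated collection that involves those slots is $\beta_i(e_{t-1}(J_i))$. This vector is independent of $\alpha_i(e_t(J_i))$, because a single node's planted pairs are uniform on $\{\pm1\}^2$.

**Step 3: The ideal process.** Let $\Pi$ be the transcript, and let $P$ be the law of $(Z,\Pi)$. For a fixed string of messages $\pi$, let $\mathcal S_{i,t}$ be the set of tables for which node $i$ answers $\pi_{<s}$ with $\pi_{i,s}$ in every round $s\le t$. This set depends only on $(\pi_{<t},\pi_{i,t})$.

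Define the following functions of $(Z,\pi)$, holding the set $\mathcal S_{i,t}$ fixed inside each probability:

$$\phi^-_{i,t}=\Pr(L_i\in\mathcal S_{i,t}\mid Z_{i,<t}),\qquad\phi^+_{i,t}=\Pr(L_i\in\mathcal S_{i,t}\mid Z_{i,\le t}),\qquad\phi^+_{i,0}=1,$$

$$q_{i,t}=\frac{\phi^-_{i,t}}{\phi^+_{i,t-1}},\qquad\theta_{i,t}=\frac{\phi^+_{i,t}}{\phi^-_{i,t}}.$$

When a denominator vanishes, so does its numerator. In that case set $q_{i,t}=2^{-B}$ or $\theta_{i,t}=0$, respectively. Induction gives

$$\phi^+_{i,t}=\prod_{s\le t}q_{i,s}\theta_{i,s}.\tag{12}$$

As $\pi_{i,t}$ varies, the sets $\mathcal S_{i,t}$ partition $\mathcal S_{i,t-1}$. Thus $q_{i,t}$ is a probability distribution on the message $\pi_{i,t}$, determined by $(\pi_{<t},Z_{i,<t})$.

Define a second law $Q$ for $(Z,\Pi)$ as follows. Draw $Z$ from its true law. In each round $t$, draw the messages independently from the distributions $q_{i,t}$. By (P1) and (12),

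$$P(z,\pi)=P(z)\prod_i\phi^+_{i,n}=Q(z,\pi)\prod_{i,t}\theta_{i,t}.\tag{13}$$

Under $Q$, the transcript is generated from levels below $n$, so it is independent of $J_{i,n}$. Since $16$ divides $M$, node $i$ guesses correctly with probability at most $1/16$ under $Q$. It remains to prove that $\mathrm{TV}(P,Q)\le1/16$.

**Step 4: Splitting the distance.** Let $\mathcal G_{i,t}$ be the event that $\theta_{i,s}\ge1/2$ for all $s<t$. Nonnegative numbers satisfy $[1-\prod_l y_l]_+\le\sum_l[1-y_l]_+$. Hence (13) gives

$$\begin{aligned}\mathrm{TV}(P,Q)=\mathbb E_Q\Big[1-\prod_{i,t}\theta_{i,t}\Big]_+&\le\sum_i\mathbb E_Q\Big[1-\prod_t\theta_{i,t}\Big]_+\\&\le2\sum_{i,t}\mathbb E_Q\big(\mathbf 1_{\mathcal G_{i,t}}[1-\theta_{i,t}]_+\big).\end{aligned}\tag{14}$$

To check the last step, fix $i$. If every $\theta_{i,t}\ge1/2$, the product inequality applies again. Otherwise, the first $t$ with $\theta_{i,t}<1/2$ alone contributes more than $1$ to the right side.

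**Step 5: Bounding one term.** Fix $i,t$, and let $H=(\Pi_{<t},\Pi_{i,t},Z_{i,<t})$. It determines $\mathcal S_{i,t}$, $\phi^-_{i,t}$ and the event $\mathcal G_{i,t}$.

Under $Q$, the variable $H$ is generated from the collection in (P3) and independent coins. So $Z_{i,t}$ is uniform given $H$. This step uses the simultaneity of messages, which lets us leave the other nodes' round-$t$ messages out of $H$.

Fix a value of $H$ with $\phi^-_{i,t}>0$. There are $M$ level-$t$ edges compatible with the letters $J_{i,<t}$. By (P2), under the true input distribution given $Z_{i,<t}$, their labels are independent with the uniform law $\mu$. Under the same conditioning, $J_{i,t}$ is uniform and independent of $L_i$.

Let $\mu_l$ be the law of the $l$-th of these labels after further conditioning on $L_i\in\mathcal S_{i,t}$. By Bayes' rule, $\theta_{i,t}=\mu_l(y)/\mu(y)$ when $Z_{i,t}=(l,y)$.

The conditioned joint law of the $M$ labels has density at most $1/\phi^-_{i,t}$ with respect to $\mu^{\otimes M}$. Relative entropy to a product law is superadditive, so

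$$\sum_{l=1}^M\mathrm{KL}(\mu_l\|\mu)\le\ln(1/\phi^-_{i,t}).$$

Pinsker's inequality and Cauchy–Schwarz now give

$$\mathbb E_Q\big([1-\theta_{i,t}]_+\mid H\big)=\frac1M\sum_{l=1}^M\mathrm{TV}(\mu_l,\mu)\le\sqrt{\frac{\ln(1/\phi^-_{i,t})}{2M}}.\tag{15}$$

On $\mathcal G_{i,t}$, equation (12) implies

$$\phi^-_{i,t}=q_{i,t}\,\phi^+_{i,t-1}\ge2^{-(t-1)}\prod_{s\le t}q_{i,s},$$

and the right side is positive $Q$-almost surely. Each $\mathbb E_Q\ln(1/q_{i,s})$ is a conditional entropy of a $B$-bit message, so it is at most $B\ln2$. Since $B\ge4$,

$$\mathbb E_Q\big(\mathbf 1_{\mathcal G_{i,t}}\ln(1/\phi^-_{i,t})\big)\le n(B+1)\ln2\le nB.$$

By (15) and Jensen's inequality, each of the $2\ell n$ expectations in the last line of (14) is at most $\sqrt{nB/(2M)}$. Using $\ell\le T$ and $n\le2T$, we conclude that

$$\mathrm{TV}(P,Q)\le4\ell n\sqrt{\frac{nB}{2M}}\le\sqrt{\frac{64T^5B}M}=\frac1{16}.\qquad\square$$

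### 6.6 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Run the protocol on the random instance with matrix $A'=A/(8\sqrt{\ell n\kappa})$. Wherever the protocol is undefined because the diameter bound fails, extend it arbitrarily.

Let $\mathcal E$ be the event of Lemma 3. On $\mathcal E$, the instance is feasible and $\operatorname{diam}(A'\mathcal X)\le1$. Since $\|v\|=\sqrt{n\kappa}$, Lemmas 3 and 4 give

$$\mathbb E\big(\mathbf 1_{\mathcal E}\|A\hat x\|\big)\ge\frac{\mathbb E\big(\mathbf 1_{\mathcal E}\langle v,A\hat x\rangle\big)}{\sqrt{n\kappa}}\ge2\ell\sqrt{\frac\kappa n}\Big(\frac38\cdot\frac78-\frac12\cdot\frac18\Big)\ge\frac\ell2\sqrt{\frac\kappa n}.$$

Therefore

$$\mathbb E\big(\mathbf 1_{\mathcal E}\|A'\hat x\|\big)\ge\frac{\sqrt\ell}{16n}\ge\frac{\sqrt\ell}{32T}.$$

Some outcome in $\mathcal E$ thus gives an instance whose expected residual, over the protocol's coins, is at least $\sqrt\ell/(32T)$. □

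**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with rounded messages. If $N\le T$, use the first case of Theorem 2 and $\rho=\Lambda/(2\sqrt ND)$. Otherwise, use zero weights and $\rho=\Lambda/(D\sqrt T)$.

For the first term of the lower bound, apply Theorem 3 with

$$\ell=\min\{\lfloor N/2\rfloor,T\}\ge\tfrac13\min\{N,T\}.$$

Multiply the matrix by $D$. Then rescale the variables so that $\operatorname{diam}(\mathcal X)\le R$, adjusting the matrix to keep $A\mathcal X$ unchanged. Since $f=0$, the vector $\lambda^*=0$ is a multiplier and $\operatorname{Err}(\hat x)=\Lambda\|A\hat x\|$.

For the second term, we use the classical bound of [12]: any method that minimizes a convex function on an interval of length $R$ from $S$ stochastic subgradients with second moment at most $G^2$ has worst-case expected error at least $cGR/\sqrt S$, for an absolute constant $c>0$. Apply it with $S=KT$, $A=0$, $b=0$ and $f_i=0$ for $i>1$.

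The larger of the two lower bounds is at least half their sum. □
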